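# NORM: Nested-Boundary Optimal Risk Monitoring for Sequential Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential knowledge editing changes the model on which later edits are evaluated, so its risk must be monitored under adaptive dependence. The SAVER controller monitors $m$ nested prediction-set boundaries with the Bonferroni threshold $m/\alpha$. Its false-alarm guarantee assumes that the risk is acceptable at every step. We propose NORM (Nested-boundary Optimal Risk Monitoring), which needs no such assumption: with probability $1-\alpha$, every alarm correctly identifies a window whose average risk is too high. Using an $L^{1/\rho}$ norm of the evidence across boundaries, NORM replaces $m$ by $m^\rho$ at an explicit per-step cost of order $(1-\rho)^2$. We prove that the resulting correction has the best possible exponent. Under full evaluation, we also determine the minimax detection delay over all monitors, including its leading constant. This delay is strictly below the Bonferroni delay. It is bounded uniformly in $m$ when the risk exceeds $\sqrt{2\theta}$, where $\theta$ is the tolerance, and it grows with $\log m$ below that level.

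## 1 Introduction

Knowledge editing updates individual facts in a language model. When edits arrive in sequence, each accepted update affects the outcome of later ones. SAVER (Anonymous, 2026) therefore tests candidate updates before committing them. It measures prediction-set miscoverage at $m$ nested boundaries and runs a betting process at each. Its main guarantee (Theorem 3 and Corollary 1 there) assumes that the conditional risk is at most $\theta$ at every step and boundary. It concludes that the probability of any process reaching $m/\alpha$ is at most $\alpha$. A companion result (Theorem 4 there) bounds the delay when the risk is excessive at every step.

A single risky edit falsifies this null hypothesis, so an alarm need not say anything about the average risk. Average risk is harder to monitor across boundaries, because the boundary at which it crosses $\theta$ depends on the observations used to test it. A union bound handles this dependence (Mineiro & Howard, 2023), and uniform estimation over thresholds is known to carry a cost of order $\log m$ (Ben-Eliezer & Yogev, 2020; Alon et al., 2021). These results leave the following question open:

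*What is the exact price of monitoring $m$ nested boundaries when every alarm must certify excess average risk?*

We answer it with NORM. A union bound controls the sum of the evidence over boundaries. NORM controls a higher norm, whose worst-case growth can be computed exactly because the losses are nested. For the converse, we construct streams that steer ordinary fluctuations toward one boundary at the fastest possible rate. Our contributions are as follows:

- We compute the one-step growth of the norm under SAVER's sampled risk estimator (Lemma 1 and Theorem 1).
- We control false alarms across time, windows and boundaries with no null assumption, and show that the exponent of the correction cannot be improved (Theorems 2 and 3).
- We bound the delay under average excess risk. Under full evaluation, we prove a matching first-order lower bound for all monitors (Theorems 4 and 5).
- We show a strict gain over Bonferroni monitoring and a transition at risk $\sqrt{2\theta}$. For $\theta=1/2$, the gain is at least threefold in the limit where the grid cost dominates (Corollary 2).

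Appendix A discusses earlier work.

## 2 The Proposed Framework

### 2.1 Window Risk and Sampled Evidence

Fix $\theta\in(0,1)$, an ordered grid $\mathcal G$ of $m$ boundaries, and a filtration $(\mathcal F_t)$. A *stream* is an adapted sequence of nonincreasing functions $D_t:\mathcal G\to[0,1]$. SAVER's joint miscoverage loss has this form. Write

$$\mu_t(\beta)=\mathbb E[D_t(\beta)\mid\mathcal F_{t-1}],\qquad \bar\mu_{s:t}(\beta)=\frac1{t-s+1}\sum_{i=s}^t\mu_i(\beta).$$

An *alarm* is a triple $(s,t,\beta)$ issued at time $t\ge s$. It is *false* if $\bar\mu_{s:t}(\beta)\le\theta$. Under SAVER's null hypothesis, every alarm is false.

We retain SAVER's sampling model. The rate $q_t\in[q_{\min},1]$, with $q_{\min}>0$, and the proxy $r_t\in[0,1]$ are predictable. The evaluation indicator $K_t$ is adapted. Given $\mathcal F_{t-1}$, it is Bernoulli$(q_t)$ and independent of the function $D_t$. For predictable sensitivities $\lambda_t\ge0$ shared by all boundaries, define

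$$\tilde R_t(\beta)=r_t+\frac{K_t}{q_t}(D_t(\beta)-r_t),\quad B_t(\beta)=1+\lambda_t(\tilde R_t(\beta)-\theta),\quad M_{s:t}(\beta)=\prod_{i=s}^tB_i(\beta).\tag{1}$$

Dropping the time index, the factors for a skipped evaluation, an observed loss of zero, and an observed loss of one are

$$f_\varnothing=1+\lambda(r-\theta),\qquad f_0=f_\varnothing-\lambda r/q,\qquad f_1=f_0+\lambda/q.$$

We require $f_0>0$, which holds whenever $\lambda<(1/q_{\min}-1+\theta)^{-1}$. Put $\Lambda=\log(f_1/f_0)$.

### 2.2 The Nesting Compensator

One random variable can generate a whole family of nested binary losses. Let $Y\sim P_0$ equal $\varnothing$ with probability $1-q$ and otherwise be uniform on $[0,1]$. For a risk level $u\in[0,1]$, set $f(u,\varnothing)=f_\varnothing$. Set $f(u,y)=f_1$ for $y<u$ and $f(u,y)=f_0$ for $y\ge u$.

For $\rho\in[0,1]$, $p=1/\rho\in[1,\infty]$ and $\eta\ge0$, define

$$N_\nu(y)=\big\|u\mapsto f(u,y)e^{-\eta(u-\theta)}\big\|_{L^p(\nu)},\qquad \psi(\rho,\lambda,\eta)=\sup_\nu\log\mathbb E_{P_0}N_\nu(Y),\tag{2}$$

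where $\nu$ ranges over finitely supported laws on $[0,1]$. Taking $\nu=\delta_\theta$ gives $\psi\ge0$. For predictable $\eta_t\ge0$, let $\psi_t$ denote (2) evaluated at $(\lambda_t,\eta_t,q_t,r_t)$.

Fix weights $\omega_\beta>0$ with sum at most one. Write $\|v\|_p=(\sum_\beta\omega_\beta|v(\beta)|^p)^{1/p}$ and $\|v\|_\infty=\max_\beta|v(\beta)|$. The next lemma shows that $\psi$ controls every stream.

**Lemma 1.** *For every positive $\mathcal F_{t-1}$-measurable vector $v$, with products taken coordinatewise,*

$$\mathbb E\big[\|vB_te^{-\eta_t(\mu_t-\theta)}\|_p\mid\mathcal F_{t-1}\big]\le e^{\psi_t}\|v\|_p.$$

*Proof.* See Appendix B.1. □

To make the compensator usable, we reduce it to a scalar maximization and bound it in closed form.

**Theorem 1.** *Let $\lambda,\eta>0$ and let $Z$ be uniform on $[f_0,f_1]$. For $\rho\in(0,1]$, let $h_c(z)$ be $c-(1-\rho)\eta^{-1}\log z$ clipped to $[0,1]$. Then*

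$$\psi(\rho,\lambda,\eta)=\max_{c\in\mathbb R}\left\{\log\big(1+\lambda(\mathbb Eh_c(Z)-\theta)\big)-\rho\log\frac{\mathbb E[Z^{p-1}e^{p\eta(h_c(Z)-\theta)}]}{\mathbb EZ^{p-1}}\right\},\tag{3}$$

$$\psi(\rho,\lambda,\lambda)\le\rho\log\mathbb EZ^{p-1}-(1-\rho)\mathbb E\log Z\le\frac{(1-\rho)^2\Lambda^2}{24\rho}.\tag{4}$$

*At the endpoint $\rho=0$,*

$$\psi(0,\lambda,\eta)=\eta\theta+\log\Big((1-q)f_\varnothing+q\int_0^1\max\{f_0,f_1e^{-\eta y}\}\,dy\Big).\tag{5}$$

*Proof.* See Appendix B.2. □

### 2.3 Alarms and Boundary Selection

Fix $\rho$, a constant $\eta_t=\eta$, and levels $\alpha_s\ge0$ with $\sum_s\alpha_s\le\alpha<1$. NORM issues $(s,t,\beta)$ whenever

$$\log M_{s:t}(\beta)\ge\log\frac1{\alpha_s}+\rho\log m+\sum_{i=s}^t\psi_i.\tag{6}$$

The choice $\alpha_1=\alpha$ monitors only windows beginning at the first edit.

**Edit Admission.** A boundary is admissible at time $t$ if it receives no alarm at that time. As in SAVER, the candidate is committed at the smallest admissible boundary and rejected if there is none.

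## 3 Theoretical Analysis

We first establish validity and sharpness of (6), and then turn to detection delay.

### 3.1 Anytime-Valid False-Alarm Control

**Theorem 2.** *Fix $s\ge1$, $\rho\in[0,1]$ and $\alpha\in(0,1)$. For every stream, with probability at least $1-\alpha$, simultaneously for all $t\ge s$ and $\beta\in\mathcal G$,*

$$\log M_{s:t}(\beta)<\log\frac1\alpha+\rho\log\frac1{\omega_\beta}+\sum_{i=s}^t\psi_i+\sum_{i=s}^t\eta_i(\mu_i(\beta)-\theta).$$

**Corollary 1.** *For every stream, the probability that NORM ever issues a false alarm is at most $\alpha$.*

*Proof.* See Appendix B.3 for both statements. □

**Remark 1.** At $\rho=1$ and $\eta_t=\lambda_t$ we have $\psi_t=0$. Theorem 2 therefore contains SAVER's Theorem 3, and its Corollary 1 for shared sensitivities.

For $\rho<1$, the saving is linear in $1-\rho$ and the cost is quadratic. If $\eta=\lambda$ and $\Lambda_t\le\Lambda$, the threshold in (6) is below the Bonferroni threshold on every window shorter than

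$$\frac{24\rho\log m}{(1-\rho)\Lambda^2}.$$

For $m\ge2$, this covers any prescribed horizon once $\rho$ is close enough to one.

The next result shows that no argument can give a smaller exponent. For constant $q,r$ and $\lambda>0$, and for $R>0$, define

$$\Gamma(R)=\inf_{\rho\in[0,1],\,\eta\ge0}\{\rho R+\psi(\rho,\lambda,\eta)\}.$$

Bonferroni corresponds to the exponent $R$, whereas (4) gives $\Gamma(R)<R$.

**Theorem 3.** *Let $A_n$ be the event that some $\beta$ satisfies both $\bar\mu_{1:n}(\beta)\le\theta$ and $M_{1:n}(\beta)\ge e^{n\gamma}/\alpha$.*

1. *If $\gamma>\Gamma(R)$ and $m\le e^{nR}$, then $\Pr(A_n)\le\alpha$ for every stream and every $\alpha\in(0,1)$.*
2. *If $\gamma<\Gamma(R)$, $n$ is sufficiently large and $m\ge e^{nR}$, then $\Pr(A_n)>\alpha$ for some stream and some $\alpha\in(0,1)$.*

*Proof.* See Appendix B.5. □

### 3.2 Optimal Detection under Average Excess Risk

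Fix $x=\theta+\epsilon\in(\theta,1)$. A stream has *excess risk at $(s,\beta)$* if, almost surely, $\bar\mu_{s:t}(\beta)\ge x$ for all $t\ge s$. This includes SAVER's condition that $\mu_t(\beta)\ge x$ for all $t\ge s$. Nothing is assumed before time $s$.

Let $\tau_s(\beta)$ be the first time $t$ at which $(s,t,\beta)$ is issued. Define

$$\varphi_t(u)=(1-q_t)\log f_{\varnothing,t}+q_t\big(u\log f_{1,t}+(1-u)\log f_{0,t}\big).$$

**Theorem 4.** *Suppose $\lambda_t\le\bar\lambda$. Suppose also that constants $J>0$ and $b\ge0$ satisfy $\varphi_t(u)-\psi_t\ge J+b(u-x)$ for all $t$ and $u\in[0,1]$. Under excess risk at $(s,\beta)$, NORM satisfies*

$$\mathbb E[\tau_s(\beta)-s+1\mid\mathcal F_{s-1}]\le\frac{\log(1/\alpha_s)+\rho\log m+\log(1+\bar\lambda(1/q_{\min}-\theta))}{J}.\tag{7}$$

*For constant parameters, one may take $J=\varphi(x)-\psi$ whenever this is positive. For every predictable sampler and proxy and every $\rho>0$, one may take*

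$$v=\frac1{q_{\min}}+\frac{(1-\rho)^2}{6\rho q_{\min}^2},\qquad\lambda_t=\eta=\frac\epsilon{2v},\qquad J=\frac{\epsilon^2}{4v}.$$

*Proof.* See Appendix B.6. □

We now compare NORM with arbitrary procedures under full evaluation, $q_t=1$. A *monitor* issues alarms with starts $s\le S$, using the observed functions $D_1,\dots,D_t$ and independent random seeds. Seeds already used are included in the filtration. A monitor is *$\alpha$-valid* if, on every stream, its probability of ever issuing a false alarm is at most $\alpha$. The minimax delay is

$$T^\star(\alpha,m,S)=\inf_{\alpha\text{-valid}}\ \sup_{s\le S,\ \beta}\ \sup_{\text{excess risk at }(s,\beta)}\operatorname{ess\,sup}\ \mathbb E[\tau_s(\beta)-s+1\mid\mathcal F_{s-1}].$$

A *design* is a triple $d=(\rho,\lambda,\eta)\in[0,1]\times(0,1/\theta)\times[0,\infty)$. Put

$$J_d=x\log(1+\lambda(1-\theta))+(1-x)\log(1-\lambda\theta)-\psi(\rho,\lambda,\eta),\qquad n^\star(a,L)=\inf_{d:J_d>0}\frac{a+\rho L}{J_d}.$$

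**Theorem 5.** *Let $\alpha_N\le1/2$. Suppose $N^{-1}\log(S_N/\alpha_N)\to a$ and $N^{-1}\log m_N\to L$, where $a,L\in(0,\infty)$. Then*

$$\lim_{N\to\infty}\frac{T^\star(\alpha_N,m_N,S_N)}N=n^\star(a,L).$$

*The limit is attained, simultaneously for all $x\in(\theta,1)$, by running NORM over a fixed countable family of designs.*

*Proof.* See Appendix B.7. □

**Remark 2.** SAVER's delay bound contains the evidence held just before the change and assumes a drift condition on its learned sensitivities. Theorem 4 has no pre-change term and supplies a valid choice of parameters for every sampler. Under full evaluation, Theorem 5 shows that no monitor improves its optimized leading constant, whether or not that monitor uses betting.

## 4 Comparison with Bonferroni Monitoring

Write $\mathrm{kl}(x\|\theta)$ for the Bernoulli divergence. By Wald's bound, a level-$\alpha'$ test of Bernoulli$(\theta)$ needs at least $\log(1/\alpha')/\mathrm{kl}(x\|\theta)$ observations in expectation to reject under Bernoulli$(x)$. Any monitor that tests each $(s,\beta)$ at level $\alpha/(Sm)$ therefore has a delay constant of at least $(a+L)/\mathrm{kl}(x\|\theta)$, regardless of its betting rule.

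**Corollary 2.** *Under full evaluation, the following hold for all $a,L>0$.*

1. *$n^\star(a,L)<(a+L)/\mathrm{kl}(x\|\theta)$.*
2. *If $x>\sqrt{2\theta}$, then for every $m$,*
$$T^\star(\alpha,m,S)\le\frac{2\log(S/(\alpha\theta))}{(x^2-2\theta)^2}.$$
*If $x<\sqrt{2\theta}$, then $n^\star(a,L)\ge L/\log(k+1)$, where $k=\lceil(\theta-x^2/2)^{-1}\rceil$.*
3. *If $\theta=1/2$, then $\lim_{a\downarrow0}n^\star(a,L)=L/\mathcal I(x)$, where*
$$\mathcal I(x)=\sup_{\sigma>0}\Big\{\sigma x-\log\int_0^1e^{\sigma z}dz\Big\}\ge3\,\mathrm{kl}(x\|1/2).$$

*Proof.* See Appendix B.8. □

**Remark 3.** If validity is required only under the every-step null, shared sensitivities make $M_{1:t}$ monotone in $\beta$, and the threshold $1/\alpha$ suffices. This is the familiar nesting argument of Bates et al. (2021). Part 2 shows that the grid cost cannot be removed for average risk when $x<\sqrt{2\theta}$. In part 3, the large-deviation rate of a fair coin is replaced by that of a uniform variable.

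## 5 Conclusion

We strengthened SAVER's guarantee to one about average risk on arbitrary adaptive streams, and determined the first-order price of searching over nested boundaries. The price is strictly below Bonferroni's and is attained by changing only the rejection threshold and the choice of bets and starting times.

The results have limits. NORM shares each design's sensitivity across boundaries. With skipped evaluations, we prove sharpness for the statistic (1), while optimality among all monitors remains open. The minimax lower bound concerns average excess risk, and we do not claim it for the smaller class of every-step alternatives. We report no experiments.

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

Anonymous. SAVER: Sequential anytime-valid editing risk-control in large language models. Submission to ICLR 2027, 2026.

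Bates, S., Angelopoulos, A., Lei, L., Malik, J., and Jordan, M. Distribution-free, risk-controlling prediction sets. *J. ACM*, 2021.

Ben-Eliezer, O. and Yogev, E. The adversarial robustness of sampling. *PODS*, 2020.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Gallager, R. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 1965.

Horstein, M. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 1963.

Howard, S., Ramdas, A., McAuliffe, J., and Sekhon, J. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.

Hultberg, B., Zachariah, D., and Ribeiro, A. Anytime valid confidence bands for distribution functions. arXiv:2610.36149, 2026.

Liu, T., Prinster, D., and Orabona, F. Monitoring for shifts at unknown times: Parameter-free conditional conformal martingales. arXiv:2610.17343, 2026.

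Mineiro, P. and Howard, S. Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248, 2023.

Podkopaev, A. and Ramdas, A. Tracking the risk of a deployed model and detecting harmful distribution shifts. *ICLR*, 2022.

Rakhlin, A., Sridharan, K., and Tewari, A. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Relat. Fields*, 2015.

Ram, A. and Ramdas, A. Asymptotically optimal sequential change detection for bounded means. arXiv:2602.05272, 2026.

Saha, A. and Ramdas, A. Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322, 2026.

Shayevitz, O. and Feder, M. Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory*, 2011.

Timans, A., Verma, R., Nalisnick, E., and Naesseth, C. On continuous monitoring of risk violations under unknown shift. *UAI*, 2025.

Wald, A. *Sequential Analysis*. Wiley, 1947.

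## A Related Works

### A.1 Risk Monitoring and Change Detection

Timans et al. (2025) monitor each threshold by betting under an every-step null. SAVER adds sampled evaluation and a union bound. Podkopaev & Ramdas (2022) monitor a single running risk using confidence sequences. Compensating for varying conditional means, as the $\eta$ term does, is standard in that literature (Howard et al., 2021).

Ram & Ramdas (2026) obtain sharp delays for one bounded mean under a run-length constraint. Saha & Ramdas (2026) and Liu et al. (2026) allocate error over starting times and show that a logarithmic start-time cost is necessary. We use the same allocation device. The new part of our results is the exact cost of the nested family.

### A.2 Uniform Bounds for Adaptive Streams

Thresholds on a continuum satisfy no uniform martingale law of large numbers (Rakhlin et al., 2015). Ben-Eliezer & Yogev (2020) give a binary-search attack on sampling, and Alon et al. (2021) characterize adaptive sampling error up to constants. Mineiro & Howard (2023) obtain time-uniform bands for averaged conditional distributions by a multiresolution union bound. Hultberg et al. (2026) construct bands invariant under increasing transformations.

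Norm potentials are classical in online learning (Cesa-Bianchi & Lugosi, 2006), and our parameter $\rho$ parallels Gallager's (1965) refinement of the union bound. Our lower-bound streams adapt posterior matching (Horstein, 1963; Shayevitz & Feder, 2011), adding a regeneration step that avoids any ergodic argument.

## B Proofs

### B.1 Proof of Lemma 1

Condition on $\mathcal F_{t-1}$. Let $\xi$ be an independent uniform variable and put $D'(\beta)=\mathbb 1\{\xi<D_t(\beta)\}$. Then $\mathbb E[D'\mid D_t,K_t]=D_t$. Given $K_t$, the vector $B_t$ is affine in $D_t$. By Jensen's inequality, replacing $D_t$ with $D'$ can only increase the expected norm.

The vector $D'$ is binary, nonincreasing and independent of $K_t$, and has mean $\mu_t$. The law of a nonincreasing binary vector is determined by its mean. Hence the modified factors have the joint law of $(f(\mu_t(\beta),Y))_\beta$ with $Y\sim P_0$.

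For $p<\infty$, take $\nu\propto\sum_\beta\omega_\beta v(\beta)^p\delta_{\mu_t(\beta)}$. The modified norm then equals $\|v\|_pN_\nu(Y)$. For $p=\infty$, it is at most $\|v\|_\infty N_\nu(Y)$ with $\nu$ uniform on the values of $\mu_t$. Taking expectations and applying (2) proves the lemma. □

### B.2 Proof of Theorem 1

Let $\rho>0$. Given $\nu$, set

$$A=\int e^{-p\eta(u-\theta)}d\nu,\qquad d\tilde\nu=A^{-1}e^{-p\eta(u-\theta)}d\nu.$$

The map $\nu\mapsto\tilde\nu$ is a bijection of the finitely supported laws, and $A^{-1}=\int e^{p\eta(u-\theta)}d\tilde\nu$. We have $N_\nu(\varnothing)=A^\rho f_\varnothing$ and $N_\nu(y)=A^\rho\zeta(y)$, where

$$\zeta(y)^p=f_0^p+(f_1^p-f_0^p)\,\tilde\nu((y,1]).$$

Let $\tilde Z$ have density proportional to $z^{p-1}$ on $[f_0,f_1]$. There is a nonincreasing step function $h:[f_0,f_1]\to[0,1]$ with $h(\tilde Z)\sim\tilde\nu$, and every such function arises from some $\nu$.

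The set $\{h>y\}$ is an initial interval with $\tilde Z$-probability $\tilde\nu((y,1])$, so its length is $\zeta(y)-f_0$. Therefore $\int_0^1\zeta(y)dy=f_0+(\lambda/q)\mathbb Eh(Z)$. Since $(1-q)f_\varnothing+qf_0=1-\lambda\theta$, we obtain

$$\log\mathbb E_{P_0}N_\nu=F(h):=\log\big(1+\lambda(\mathbb Eh(Z)-\theta)\big)-\rho\log\frac{\mathbb E[Z^{p-1}e^{p\eta(h(Z)-\theta)}]}{\mathbb EZ^{p-1}}.\tag{i}$$

By continuity, choose $c$ with $\mathbb Eh_c(Z)=\mathbb Eh(Z)$. For each $z$, the value $h_c(z)$ minimizes the convex function $u\mapsto z^{p-1}e^{p\eta u}-p\eta e^{p\eta c}u$ on $[0,1]$. Integrating this comparison gives $F(h)\le F(h_c)$. Conversely, $h_c$ is a uniform limit of nonincreasing step functions. This proves (3). The maximum exists because $F(h_c)$ is continuous in $c$ and constant on both tails.

Now take $\eta=\lambda$. Jensen's inequality gives

$$\rho\log\mathbb E[Z^{p-1}e^{p\lambda(h(Z)-\theta)}]\ge(1-\rho)\mathbb E\log Z+\lambda(\mathbb Eh(Z)-\theta).$$

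Substituting in (i) and using $\log(1+z)\le z$ proves the first bound in (4).

That bound equals $\rho C(p-1)$, where $C$ is the cumulant generating function of $\log Z-\mathbb E\log Z$. For $\sigma\ge0$, $C''(\sigma)$ is the variance of a density proportional to $e^{(\sigma+1)z}$ on an interval of length $\Lambda$. Thus

$$C''(\sigma)=\frac{\Lambda^2}4\Big(\frac1{y^2}-\frac1{\sinh^2y}\Big),\qquad y=\frac{(\sigma+1)\Lambda}2.$$

Consecutive coefficients of $\sinh^2y=\sum_{k\ge1}2^{2k-1}y^{2k}/(2k)!$ have ratio at most $1/3$. Hence $(1-y^2/3)\sinh^2y\le y^2$, which gives $C''\le\Lambda^2/12$. Integrating twice proves the second bound.

Finally, let $\rho=0$. The supremum of $f(u,y)e^{-\eta u}$ over $u$ is $f_\varnothing$ for $y=\varnothing$ and $\max\{f_0,f_1e^{-\eta y}\}$ for $y\in[0,1)$. Taking $\nu$ uniform on increasing dyadic grids gives (5) by monotone convergence. □

### B.3 Proofs of Theorem 2 and Corollary 1

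Define

$$V_t(\beta)=M_{s:t}(\beta)\exp\Big(-\sum_{i=s}^t[\psi_i+\eta_i(\mu_i(\beta)-\theta)]\Big),\qquad V_{s-1}\equiv1.$$

By Lemma 1, $\|V_t\|_p$ is a nonnegative supermartingale with initial value at most one. By Ville's inequality, it stays below $1/\alpha$ with probability at least $1-\alpha$. Theorem 2 follows from $\omega_\beta^\rho V_t(\beta)\le\|V_t\|_p$.

For the corollary, take $\omega_\beta=1/m$. A false alarm has $\eta\sum_{i=s}^t(\mu_i(\beta)-\theta)\le0$, so it violates the inequality of Theorem 2 at level $\alpha_s$. Summing over $s$ completes the proof. □

### B.4 Two Lemmas for the Lower Bounds

In this subsection, $q,r,\lambda$ are constant. A *pair* is a law of $(U,Y)$ in which $U$ takes finitely many values in $[0,1]$ and $Y\in[0,1]\cup\{\varnothing\}$. Write $I=I(U;Y)$ for its mutual information and $H=\mathrm{KL}(P_Y\|P_0)$.

A pair is *regular* if $Y$ given $U=u$ has a $P_0$-density $g(u,\cdot)$ that is bounded and bounded away from zero. We write $g^Y$ for the marginal density of $Y$.

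**Lemma 2.** *Every pair satisfies*

$$\mathbb E\log f(U,Y)-\eta(\mathbb EU-\theta)-\rho I-H\le\psi(\rho,\lambda,\eta).$$

*For $\rho\in(0,1]$, the supremum of the left side over regular pairs equals $\psi$.*

*Proof.* We use Gibbs' inequality: for bounded $\chi$,

$$\int\chi\,d\nu'-\mathrm{KL}(\nu'\|\nu)\le\log\int e^\chi d\nu,$$

with equality for $\nu'\propto e^\chi\nu$. Put $k(u,y)=f(u,y)e^{-\eta(u-\theta)}$. Two applications give

$$\mathbb E[\log k(U,Y)\mid Y]-\rho\,\mathrm{KL}(P_{U|Y}\|\nu)\le\log N_\nu(Y),\qquad\mathbb E\log N_\nu(Y)-H\le\log\mathbb E_{P_0}N_\nu.$$

Taking $\nu=P_U$ proves the inequality. For $\rho=0$ and this $\nu$, the first step is immediate.

For $\rho>0$ and any $\nu$, both steps are equalities for the regular pair with $P_Y\propto N_\nu P_0$ and $P_{U|Y}\propto k^p\nu$. Since $I\le\mathbb E\,\mathrm{KL}(P_{U|Y}\|\nu)$, this pair attains at least $\log\mathbb E_{P_0}N_\nu$. □

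The *reference pair* has $U\equiv\theta$ and $g^Y=f(\theta,\cdot)$. It is regular, with $I=0$ and $\mathbb E\log f=H$.

A *schedule* is a finite list of regular pairs, repeated cyclically. The index $t$ refers to the pair used in round $t$, and a bar denotes an average over the list. Such averages are dense in the corresponding convex hull.

**Construction.** Identify $\mathcal G$ with $\{1/m,\dots,1\}$ and put $\beta_w=\lceil mw\rceil/m$. Fix a block length $\ell$ divisible by the length of the list. We maintain a current interval and a positive density on it, starting with the uniform density on $(0,1]$. All intervals are open on the left and closed on the right.

1. In round $t$, let the scheduled $U$ take values $u^1>\dots>u^k$ with positive probabilities $\nu^1,\dots,\nu^k$. Divide $(0,1]$ into consecutive intervals having these masses under the current density. Set $u_t(w)=u^j$ on the $j$th interval.
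2. After receiving $Y_t$, multiply the density by $g_t(u_t(w),Y_t)/g_t^Y(Y_t)$.
3. At the end of each block, its cut points partition the current interval into pieces on which the density is constant. Select one piece as the new current interval and reset the density to uniform on it.

The *history* consists of the $Y_t$ and the selections. We give it the following laws.

- Under $P$, draw independent $\xi_t\sim\mathrm{Unif}[0,1]$ and $K_t\sim\mathrm{Bernoulli}(q)$. Set $D_t(\beta)=\mathbb 1\{\xi_t<u_t(\beta)\}$. Put $Y_t=\xi_t$ if $K_t=1$ and $Y_t=\varnothing$ otherwise. Select each piece with probability equal to its mass. This is a stream with $\mu_t=u_t$ and $B_t(\beta)=f(u_t(\beta),Y_t)$.
- Under $Q_w$, draw $Y_t$ with density $g_t(u_t(w),\cdot)$ and always select the piece containing $w$.
- Under $Q$, draw $W$ uniformly on $(0,1]$ and then follow $Q_W$.

**Lemma 3.** *Fix a schedule and $R>\bar I$. For a sufficiently large fixed $\ell$, the following hold.*

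*(a) On histories of $n$ rounds, $dQ/dP=\prod_{t\le n}g_t^Y(Y_t)$.*

*(b) For bounded measurable $\chi_t$ that repeat with the schedule,*

$$\max_{t\le n}\Big|\sum_{i\le t}\chi_i(u_i(W),Y_i)-t\,\overline{\mathbb E\chi(U,Y)}\Big|=o(n)\quad\text{in }Q\text{-probability}.$$

*(c) Uniformly over $m\ge e^{nR}$, $Q(u_t(\beta_W)=u_t(W)\text{ for all }t\le n)\to1$.*

*Proof.* By Bayes' rule and induction, the maintained density is the conditional density of $W$ given the history. Hence, given the past, $(u_t(W),Y_t)$ has the law of the scheduled pair. The selections also have the same conditional law under $Q$ as under $P$. This proves (a).

At the start of a block, $W$ is conditionally uniform on the current interval. The construction is invariant under rescaling that interval. Moreover, the values $u_t(W)$ within a block are determined by the history at its end. The blocks of variables $(u_t(W),Y_t)$, together with the relative length $\mathcal L$ of the selected piece, are therefore i.i.d. The strong law of large numbers gives (b).

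Let $k$ bound the number of values of $U$ in the schedule. A block produces at most $k\ell$ pieces. The mass of the selected piece is

$$\mathcal L\prod_{t\in\text{block}}\frac{g_t(u_t(W),Y_t)}{g_t^Y(Y_t)}.$$

The expected negative logarithm of this mass is a conditional entropy, and so is at most $\log(k\ell)$. It follows that

$$\mathbb E_Q\log(1/\mathcal L)\le\ell\bar I+\log(k\ell).$$

Choose $\ell$ and $R'$ with $\bar I+\ell^{-1}\log(k\ell)<R'<R$. With probability tending to one, the interval after $\lceil n/\ell\rceil$ blocks has length at least $e^{-nR'}$. Since $W$ is conditionally uniform on it, $\beta_W$ then lies outside it with conditional probability at most $e^{nR'}/m\to0$. The functions $u_1,\dots,u_n$ are all constant on this interval, which proves (c). □

### B.5 Proof of Theorem 3

Part 1 follows from Theorem 2 by choosing $(\rho,\eta)$ with $\rho R+\psi<\gamma$.

For part 2, we first show that some schedule satisfies

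$$\overline{\mathbb E\log f}-\bar H>\gamma,\qquad\overline{\mathbb EU}<\theta,\qquad\bar I<R.\tag{i}$$

Otherwise, the convex hull of the vectors $(\mathbb E\log f-H,\mathbb EU,I)$ of regular pairs misses the open convex set described by (i). Separation gives nonnegative $\kappa,\eta,\rho$, not all zero, such that every regular pair satisfies

$$\kappa(\mathbb E\log f-H-\gamma)-\eta(\mathbb EU-\theta)-\rho(I-R)\le0.$$

The pair $U\equiv0$, $Y\sim P_0$ forces $\kappa>0$, so we normalize to $\kappa=1$.

If $\rho\ge1$, the reference pair gives $\gamma\ge\rho R>\Gamma(R)$, a contradiction. If $\rho<1$, then $I\ge0$ and Lemma 2 give $\psi(\rho',\lambda,\eta)\le\gamma-\rho R$ for every $\rho'\in(\rho,1]$. Letting $\rho'\downarrow\rho$ gives $\Gamma(R)\le\gamma$, again a contradiction.

Take a schedule satisfying (i), and choose $\delta>0$ with $\overline{\mathbb E\log f}>\gamma+\bar H+2\delta$. Put $\alpha=e^{-n(\bar H+2\delta)}$, and view $A_n$ as a set of histories by using the $P$-risks $u_t$.

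By Lemma 3, with $Q$-probability tending to one, $A_n$ occurs at $\beta_W$ and $dQ/dP\le e^{n(\bar H+\delta)}$. Consequently,

$$P(A_n)\ge(1-o(1))e^{-n(\bar H+\delta)}>\alpha$$

for large $n$. □

### B.6 Proof of Theorem 4

Put $X_t=\log B_t(\beta)-\psi_t$ and $\tau=\tau_s(\beta)$. Concavity of the logarithm gives

$$\mathbb E[X_t\mid\mathcal F_{t-1}]\ge\varphi_t(\mu_t(\beta))-\psi_t\ge J+b(\mu_t(\beta)-x).$$

Also $X_t\le\log(1+\bar\lambda(1/q_{\min}-\theta))$. Thus $X_t$ is integrable, and $\sum_{t=s}^{\tau\wedge n}X_t$ is at most the numerator in (7).

Excess risk implies $\sum_{t=s}^{\tau\wedge n}(\mu_t(\beta)-x)\ge0$. Optional stopping therefore yields

$$\mathbb E\Big[\sum_{t=s}^{\tau\wedge n}X_t\,\Big|\,\mathcal F_{s-1}\Big]\ge J\,\mathbb E[\tau\wedge n-s+1\mid\mathcal F_{s-1}].$$

Monotone convergence proves (7). For constant parameters, take $b=q\Lambda$.

For the last choice of parameters, $\lambda\le q_{\min}/2$ and $|\tilde R_t-\theta|\le1/q_{\min}$, so every factor is at least $1/2$. Given the past and $D_t$, the second moment of $\tilde R_t-\theta$ is

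$$(D_t-\theta)^2+(1/q_t-1)(D_t-r_t)^2\le1/q_{\min}.$$

Apply $\log(1+z)\ge z-z^2$, valid for $z\ge-1/2$, to a Bernoulli$(u)$ loss. This gives $\varphi_t(u)\ge\lambda(u-\theta)-\lambda^2/q_{\min}$. Since $\Lambda_t\le2\lambda/q_{\min}$, bound (4) gives

$$\varphi_t(u)-\psi_t\ge\lambda(u-x)+\lambda\epsilon-\lambda^2v=\lambda(u-x)+\frac{\epsilon^2}{4v}.\qquad\square$$

### B.7 Proof of Theorem 5

We omit the subscript $N$.

**Upper bound.** Give the rational designs fixed positive weights $\pi_d$ summing to one. Run design $d$ with $\alpha_s=\alpha\pi_d/S$ for $s\le S$. The combined monitor is $\alpha$-valid by Corollary 1. By Theorem 4, its worst-case delay is at most $N(a+\rho L+o(1))/J_d$ for every rational design with $J_d>0$.

By (2), $\psi$ is nonincreasing in $\rho$. It is also continuous in $(\lambda,\eta)$, because the logarithm of the function inside the norm is continuous in these parameters uniformly in $(u,y)$. Rational designs therefore give the same infimum $n^\star=n^\star(a,L)$. This infimum is finite, since $\rho=1$ and $\eta=\lambda=\epsilon/(\theta(1-\theta))$ give $J_d=\mathrm{kl}(x\|\theta)$.

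**Lower bound.** Suppose that, along a subsequence, valid monitors have worst-case delay at most $n_1N$, where $n_1<n_2<n^\star$. Set

$$n=\lceil n_2N\rceil,\qquad a_0=a/n_2,\qquad R=L/n_2,\qquad c=n_2/n^\star<1.$$

By the definition of $n^\star$, every design satisfies

$$J_d\le c(a_0+\rho R).\tag{i}$$

*Step 1: choosing a schedule.* We claim that some schedule satisfies

$$\overline{\Pr(Y<U)}>x,\qquad\overline{\mathbb EU}<\theta,\qquad\bar I<R,\qquad\bar H<a_0.\tag{ii}$$

If not, separation gives nonnegative $\sigma,\eta,\rho,\kappa$, not all zero, such that every regular pair satisfies

$$\sigma(\Pr(Y<U)-x)-\eta(\mathbb EU-\theta)-\rho I-\kappa H\le-\Delta,\tag{iii}$$

where $\Delta=\rho R+\kappa a_0$.

Taking $U\equiv\theta/2$ and $Y$ uniform shows that $\sigma>0$. Taking the same $U$ and a regular law of $Y$ with $\Pr(Y<U)>x$ shows that $\rho$ and $\kappa$ are not both zero. Hence $\Delta>0$.

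Increase $\rho$ and $\kappa$ slightly while keeping $\Delta$ fixed, and then divide by the new $\kappa$. After renaming, (iii) holds with $\kappa=1$, $\rho>0$ and $\Delta>c(a_0+\rho R)$.

Choose $\lambda\in(0,1/\theta)$ with $\Lambda=\sigma$. Then

$$\sigma(\Pr(Y<U)-x)=\mathbb E\log f(U,Y)-\varphi(x).$$

If $\rho\le1$, Lemma 2 turns (iii) into $J_{(\rho,\lambda,\eta)}\ge\Delta$. If $\rho>1$, the reference pair gives $J_{(1,\lambda,\lambda)}=\varphi(x)\ge\Delta$. Both contradict (i), which proves the claim.

*Step 2: one epoch.* Choose $\delta\in(0,1)$ and $a_1$ with $\bar H+\delta\log(2/\theta)<a_1<a_0$. An epoch has $n$ rounds.

During its first $\lceil\delta n\rceil$ rounds, the loss is constant across boundaries. These losses are independent Bernoulli$(\theta/2)$ variables under $P$, and equal one under every $Q_w$. The remaining rounds follow the construction of Appendix B.4, with $D_t(\beta)=\mathbb 1\{Y_t<u_t(\beta)\}$. Lemma 3 applies with any rate in $(\bar I,R)$, because $n^{-1}\log m\to R$.

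Let $\mathcal E$ be the event that all of the following hold:

- every prefix average in the epoch of the $P$-risks at $\beta_W$ is at most $\theta$;
- every prefix average in the epoch of the $Q_W$-risks at $\beta_W$ is at least $x$;
- the epoch's likelihood ratio $dQ/dP$ is at most $e^{na_1}$.

The initial rounds give slack at least $\theta\delta n/2$ in the first condition and $(1-x)\delta n$ in the second. They contribute $\lceil\delta n\rceil\log(2/\theta)$ to the log likelihood ratio. Apply Lemma 3(b) to the functions $u$, $\Pr_t(Y<u\mid U=u)$ and $\log g_t^Y(y)$. Together with (ii) and parts (a) and (c), this gives $Q(\mathcal E)\to1$.

*Step 3: repeating the epoch.* Let $P$ now consist of independent epochs starting at $s_j=(j-1)n+1$. At least $S/n$ of these starts lie in $\{1,\dots,S\}$.

Let $F_j$ be the event that, during epoch $j$, the monitor issues an alarm with start $s_j$ that is false for the $P$-risks. Let $G_j$ be the event that none of $F_1,\dots,F_{j-1}$ occurs. Validity gives $P(G_j)\ge1/2$.

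For each $w$ and each $s_j\le S$, consider the stream that follows $P$ before $s_j$ and $Q_w$ during epoch $j$. Modify it to use $D_t\equiv1$ permanently after the epoch, or from the first earlier round whose conditional risk would make $\bar\mu_{s_j:t}(\beta_w)<x$. This switch is predictable, and the modified stream has excess risk at $(s_j,\beta_w)$.

Put $c_0=1-n_1/n_2>0$. By Markov's inequality, conditionally on $G_j$, the modified stream produces an alarm $(s_j,t,\beta_w)$ within the epoch with probability at least $c_0$.

Average over $w$, and couple the modified and unmodified streams until the switch. On $\mathcal E$, there is no switch within the epoch, and such an alarm implies $F_j$. The event $\mathcal E$ is independent of $G_j$. Changing measure within epoch $j$ therefore gives, uniformly in $j$,

$$P(F_j\mid G_j)\ge(c_0-o(1))e^{-na_1}.$$

The events $F_j\cap G_j$ are disjoint, and each implies a false alarm. Hence

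$$\alpha\ge\frac S{2n}(c_0-o(1))e^{-na_1}.$$

Taking logarithms and dividing by $N$ yields $a\le n_2a_1<a$, a contradiction. □

### B.8 Proof of Corollary 2

*Part 1.* Take $\eta=\lambda=\epsilon/(\theta(1-\theta))$. By (4), $J_d\ge\mathrm{kl}(x\|\theta)-O((1-\rho)^2)$ as $\rho\uparrow1$. The numerator $a+\rho L$ decreases linearly in $1-\rho$, which gives the strict inequality.

*Part 2.* Take $\rho=0$ and choose $\lambda$ so that $\Lambda=\eta x$. By (5) and Hoeffding's lemma,

$$J_d=\eta(x^2-\theta)-\log\int_0^1e^{\eta(x-y)_+}dy\ge\eta(x^2/2-\theta)-\eta^2/8.$$

If $x^2>2\theta$, the choice $\eta=2(x^2-2\theta)$ gives $J_d\ge(x^2-2\theta)^2/2$. Apply (7) with $\alpha_s=\alpha/S$, noting that $f_1\le1/\theta$.

For the other direction, consider any pair with $Y$ uniform and $\Pr(Y<U)\ge x$. Lemma 2 shows that every design satisfies

$$J_d\le\rho I+\eta(\mathbb EU-\theta).\tag{i}$$

Take $U=k^{-1}\lceil kY\rceil\mathbb 1\{Y\le x\}$. Then $\Pr(Y<U)=x$, $\mathbb EU\le x^2/2+1/k\le\theta$ and $I\le\log(k+1)$. Hence $J_d\le\rho\log(k+1)$, which proves the lower bound.

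*Part 3.* Take $\lambda=\eta=\rho\sigma$ and let $\rho\downarrow0$. Write $Z=1+\rho\sigma(\xi-1/2)$ with $\xi$ uniform. Then $(p-1)\log Z\to\sigma(\xi-1/2)$ uniformly, and $\varphi(x)/\rho\to\sigma\epsilon$. The first bound in (4) gives

$$\liminf_{\rho\downarrow0}J_d/\rho\ge\sigma x-\log\int_0^1e^{\sigma z}dz.$$

Thus $\lim_{a\downarrow0}n^\star(a,L)\le L/\mathcal I(x)$.

Conversely, let $V$ have density proportional to $e^{\sigma z}$ on $[0,1]$, with $\sigma$ chosen so that $\mathbb EV=x$. Let $U'$ be an independent uniform variable and put $Y=(U'+V)\bmod1$. Then $Y$ is uniform, $\Pr(Y<U')=x$, and

$$I(U';Y)=\mathrm{KL}(P_V\|\mathrm{Unif}[0,1])=\mathcal I(x).$$

Apply (i) to $U=\lceil kU'\rceil/k$. Data processing gives $J_d\le\rho\,\mathcal I(x)+\eta/k$. Letting $k\to\infty$ shows that $n^\star(a,L)\ge L/\mathcal I(x)$.

Finally, comparing power series coefficient by coefficient gives

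$$\frac{\sinh y}y\le\frac{\cosh y+3\cosh(y/3)}4=\cosh^3(y/3).$$

Therefore

$$\mathcal I(x)=\sup_{y>0}\Big\{2\epsilon y-\log\frac{\sinh y}y\Big\}\ge3\sup_{y>0}\{2\epsilon y-\log\cosh y\}=3\,\mathrm{kl}(x\|1/2).\qquad\square$$
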